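\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}

\title{Three Latent Dimensions Suffice for\\ Jacobian Nuclear Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scarvelis and Solomon proposed to replace a nuclear norm penalty on the Jacobian of $f:\R^n\to\R^m$ by squared Frobenius penalties on the Jacobians of two factors $f=g\circ h$. Their main theorem states that the two problems have the same optimal value if the data distribution has a density and the inner dimension $d$ is unrestricted. We determine which inner dimensions have this property: the values agree for all learning problems if and only if $d\ge\min\{n,m,3\}$. No density is needed. For every $d$, including those below the threshold, the Frobenius problem has the same value as the nuclear norm problem restricted to maps that factor through $\R^d$. We also find the cost of a bottleneck that is too narrow. For denoising uniform data on a cube of dimension $n\ge3$ with a small weight $\eta$, the optimal value has order $\eta^{2/(n+1)}$ for $d=1$, order $\eta\log(1/\eta)$ for $d=2$, and order $\eta$ for $d\ge3$. Our argument also closes a gap in the original proof.
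\end{abstract}

\section{Introduction}

The nuclear norm of the Jacobian $Jf[x]$ is a convex surrogate for the number of input directions to which a model $f$ responds at $x$. It is expensive to evaluate in high dimension. Scarvelis and Solomon \cite{ss} therefore split $f$ into an encoder $h:\R^n\to\R^d$ and a decoder $g:\R^d\to\R^m$, and penalize $\frac12(\|Jg\|_F^2+\|Jh\|_F^2)$. Their Theorem 3.1 states that this leaves the optimal value unchanged, provided that one also optimizes over $d$.

In a neural network, however, $d$ is fixed before training. How large must it be? For linear maps the answer is $\min\{n,m\}$, since the optimal matrix may have full rank. The same obstruction appears to apply to non-linear maps, because $J(g\circ h)$ has rank at most $d$ everywhere. If so, the theorem would exclude every architecture with a bottleneck.

We show that rank is not an obstruction. A smooth map can be approximated by a step function whose total jump is asymptotically no larger than the integral of its Jacobian nuclear norm. A step function is described by a graph, with vertices for its values and edges for its jumps. Given a drawing of this graph in $\R^d$ without crossings, we build an encoder and a decoder whose Frobenius penalty is bounded by the total jump, up to an arbitrarily small error. Every finite graph has such a drawing in $\R^3$. In the other direction, the non-planarity of the complete graph $K_5$ forces a map through $\R^2$ to pay a fixed extra cost at every length scale that it resolves.

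These arguments apply to every compactly supported data distribution, including those on submanifolds, and they give matching upper and lower bounds below the threshold. \textbf{The Frobenius and nuclear norm problems have the same value for all data and losses exactly when $d\ge\min\{n,m,3\}$.}

\section{Related work}

\paragraph{Factorized nuclear norm penalties.}
Rennie and Srebro \cite{rennie} use the factorized form of the nuclear norm for matrix learning. The closest work to ours is its non-linear extension by Scarvelis and Solomon \cite{ss}, which assumes an absolutely continuous data distribution and a $C^1$ loss. Their statement leaves $d$ free, and their construction, based on thin SVDs, uses up to $\min\{n,m\}$ latent coordinates. Recent work such as that of Walker et al.\ \cite{walker} quotes the theorem without a bound on $d$. We know of no earlier determination of the necessary inner dimension.

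\paragraph{Step functions and phase transitions.}
Babadjian and Iurlano \cite[Theorem 4.3]{bi} show that piecewise constant maps are strictly dense among vector-valued maps of bounded variation when variation is measured in the nuclear norm; Ambrosio et al.\ \cite{aabu} prove a related result for Hessians. Our Lemma \ref{lem:step} adapts the construction of \cite{bi}, which places jumps across singular directions. Our Lemma \ref{lem:encoder} is a version of the transition layer construction of Modica and Mortola \cite{mm}, developed for several phases by Baldo \cite{baldo}. In that literature the potential is given. Here it is the squared Jacobian norm of the decoder, which we design so that the cost of a layer equals the size of a jump.

\paragraph{Bottlenecks and graph embeddings.}
Batson et al.\ \cite{batson} and Kvalheim and Sontag \cite{ks} study topological obstructions to reconstruction by autoencoders. Our lower bounds concern the size of the Jacobian needed to make the average error small. The method of collecting one unit of cost per scale comes from the lower bound of Alon et al.\ \cite{akpw} for embedding grids into random trees. Carroll and Goel \cite{cg} combine it with excluded minors, for a recursively constructed family of graphs. Our bound for $d=2$ is a Euclidean counterpart of their argument. The matching upper bound uses a randomly shifted dyadic tree, a standard device in the theory of probabilistic tree embeddings \cite{bartal}.

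\section{Method}

We first fix notation and recall the easy inequality between the two problems. We then state the threshold theorem, quantify its failure for narrow bottlenecks, and compare it with the problem of factoring one given function exactly.

\subsection{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_*$, $\|\cdot\|_F$, $\|\cdot\|_{\op}$ for the nuclear, Frobenius and operator norms. Smooth means $C^\infty$. A \emph{pair of inner dimension $d$} consists of smooth maps $h:\R^n\to\R^d$ and $g:\R^d\to\R^m$. Its penalty at $x$ is
\[
P(x;g,h)=\tfrac12\left(\|Jg[h(x)]\|_F^2+\|Jh[x]\|_F^2\right).
\]
The chain rule and the inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ give
\begin{equation}\label{eq:easy}
\|J(g\circ h)[x]\|_*\le P(x;g,h).
\end{equation}

A \emph{learning problem} consists of a weight $\eta>0$, a Borel probability measure $\mu$ with compact support $\Omega\subset\R^n$, and a Borel loss $\ell:\R^m\times\R^n\to\R$. We require that $\ell$ be continuous in its first argument and that $\sup_{|y|\le M}|\ell(y,\cdot)|$ be $\mu$-integrable for every $M$. All continuous losses qualify. The two objectives are
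\begin{align*}
E_L(f)&=\E_{x\sim\mu}\big[\ell(f(x),x)+\eta\|Jf[x]\|_*\big],\\
E_R(g,h)&=\E_{x\sim\mu}\big[\ell(g(h(x)),x)+\eta P(x;g,h)\big].
\end{align*}
We compare three values in $[-\infty,\infty)$:
\[
L=\inf_f E_L(f),\qquad L_d=\inf_{g,h}E_L(g\circ h),\qquad R_d=\inf_{g,h}E_R(g,h).
\]
Here $f$ ranges over smooth maps $\R^n\to\R^m$, and $(g,h)$ over pairs of inner dimension $d\ge1$. By \eqref{eq:easy}, $L\le L_d\le R_d$. Adding an unused latent coordinate shows that $R_{d+1}\le R_d$. In this notation, \cite[Theorem 3.1]{ss} states that $\inf_dR_d=L$ when $\mu$ is absolutely continuous and $\ell$ is $C^1$.

\subsection{The main result}

\begin{theorem}\label{thm:main}
Let $n,m,d\ge1$.
\begin{enumerate}
\item[(a)] For every learning problem, $R_d=L_d$.
\item[(b)] If $d\ge\min\{n,m,3\}$, then $R_d=L$ for every learning problem. That is,
\begin{multline*}
\inf_{f:\R^n\to\R^m}\ \E_{x\sim\mu}\big[\ell(f(x),x)+\eta\|Jf[x]\|_*\big]\\
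=\inf_{\substack{h:\R^n\to\R^d\\ g:\R^d\to\R^m}}\E_{x\sim\mu}\Big[\ell(g(h(x)),x)+\frac\eta2\big(\|Jg[h(x)]\|_F^2+\|Jh[x]\|_F^2\big)\Big].
\end{multline*}
\item[(c)] If $d<\min\{n,m,3\}$, then for the uniform distribution on $[0,1]^n$ there is a quadratic loss for which $L>0$ and $R_d/L\to\infty$ as $\eta\to0$.
\end{enumerate}
\end{theorem}

Part (a) says that exchanging the penalties never changes the value at a fixed inner dimension. Parts (b) and (c) say exactly when the bottleneck itself is harmless. We prove (a) and (b) in Appendix \ref{app:main}. Part (c) follows from Theorem \ref{thm:rates} below.

\paragraph{Proof sketch.}
Start from a map $f=g_0\circ h_0$ of inner dimension $d_0$.
\begin{enumerate}
\item We round the input to fine lattices aligned with the right singular vectors of $Jf$. This turns $f$ into a step function whose total jump is nearly bounded by the integral of $\|Jf\|_*$. The latent codes of neighboring steps are joined in a graph drawn in $\R^{d_0}$. We may keep this drawing or redraw the graph in $\R^3$.
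\item We construct a map $G$ on the latent space that is constant near each vertex and, near each edge, varies only in the direction of that edge.
\item We take $h=\sqrt\epsilon\,u$ and $g=G(\cdot/\sqrt\epsilon)$, so that
\begin{equation}\label{eq:mm}
P(x;g,h)=\frac\epsilon2\|Ju[x]\|_F^2+\frac1{2\epsilon}\|JG[u(x)]\|_F^2 .
\end{equation}
The map $u$ rests at vertices and travels along edges within layers of width $O(\epsilon)$. The places where layers meet have volume $O(\epsilon^2)$, and their cost vanishes.
\item A small random translation of the input removes the need for a density.
\end{enumerate}

\paragraph{Relation to the original proof.}
The proof in \cite[Appendix A.2]{ss} mollifies an encoder that is linear on each cell of a Voronoi partition, and uses dominated convergence for $\int\|Jh\|_F^2\,d\mu$. That encoder is in general discontinuous, and this step fails. For example, let $n=m=1$, let $\mu$ be uniform on $[1,2]$, and let $f(x)=x^2/2$. The encoder equals $\sqrt{z_i}\,x$ on the cell with center $z_i$, so it jumps at every interior cell boundary. After mollification at scale $\epsilon$ it changes by a fixed amount over an interval of length $2\epsilon$, and Cauchy--Schwarz gives $\int|h'|^2\,d\mu\ge c/\epsilon$. Our proof does not use that argument. It shows in particular that the statement of \cite[Theorem 3.1]{ss} is correct.

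\subsection{The cost of a narrow bottleneck}

Below the threshold, the equivalence fails for a broad class of regression problems. We write $a\asymp b$ if $a/b$ lies between two positive constants for all sufficiently small $\eta$.

\begin{theorem}\label{thm:rates}
Let $k=\min\{n,m\}$, let $\tau:\R^n\to\R^m$ be smooth, and let $\ell(y,x)=\frac12|y-\tau(x)|^2$. Suppose that $\mu$ dominates a positive multiple of Lebesgue measure near some point where $J\tau$ has rank $k$. Then
\[
L\asymp\eta,\qquad R_1\asymp\eta^{2/(k+1)},\qquad\text{and, if }k\ge3,\qquad R_2\asymp\eta\log\frac1\eta .
\]
The constants depend only on $n,m,\mu,\tau$.
\end{theorem}

The proof is in Appendix \ref{app:rates}. Together with Theorem \ref{thm:main}(b), this gives the order of $R_d$ for every $d$. Taking $\mu$ uniform on $[0,1]^n$ and $\tau(x)=(x_1,\dots,x_k,0,\dots,0)$ proves Theorem \ref{thm:main}(c). For $n=m$, this example is the denoising objective of \cite{ss}.

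\subsection{Factoring a given function exactly}

The pairs behind Theorem \ref{thm:main} approximate $f$ in mean. If we insist on $g\circ h=f$, then rank is an obstruction, and the identity map requires $d\ge n$. One more dimension suffices for every $f$, with a pointwise bound on the penalty.

\begin{proposition}\label{prop:exact}
Let $f:\R^n\to\R^m$ be smooth, $\Omega\subset\R^n$ compact and $\delta>0$. There is a pair of inner dimension $n+1$ such that $g\circ h=f$ near $\Omega$ and $P(x;g,h)\le\|Jf[x]\|_*+\delta$ for all $x\in\Omega$.
\end{proposition}

Appendix \ref{app:exact} deduces this from the Nash--Kuiper theorem. Our other results do not depend on it.

\section{Validation}

The mechanism in \eqref{eq:mm} can be checked by hand on the example used for numerical validation in \cite{ss}. This is the Rudin--Osher--Fatemi problem \cite{rof} whose target is the indicator function $\tau$ of the unit ball. For $n\eta<1$, its solution is $a\tau$ with $a=1-n\eta$ \cite{meyer}. The total variation of this solution is $a\,\mathcal H^{n-1}(S^{n-1})$, where $\mathcal H^{n-1}$ denotes surface measure.

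Put $G(y)=a(3y^2-2y^3)$ and $\gamma(t)=(1+e^{-6at})^{-1}$, so that $\gamma'=G'(\gamma)$. With $s(x)=(1-|x|^2)/2$, define a pair of inner dimension one by
\[
h_\epsilon(x)=\sqrt\epsilon\,\gamma(s(x)/\epsilon),\qquad g_\epsilon(y)=G(y/\sqrt\epsilon).
\]
Then $g_\epsilon\circ h_\epsilon\to a\tau$ boundedly and almost everywhere. Moreover,
\[
\int_{\R^n}P(x;g_\epsilon,h_\epsilon)\,dx=\int_{\R^n}\frac{1+|x|^2}{2\epsilon}\,\gamma'(s(x)/\epsilon)^2\,dx\ \longrightarrow\ \mathcal H^{n-1}(S^{n-1})\int_\R\gamma'(t)^2\,dt .
\]
The last integral is $G(1)-G(0)=a$. Thus a single latent coordinate recovers the total variation of the exact solution, as Theorem \ref{thm:main} predicts for $m=1$.

\section{Applications}

\paragraph{Neural networks with three latent units.}
Fix a $C^1$ activation function that is not a polynomial, such as ELU or $\tanh$. Networks with one hidden layer and this activation approximate any $C^1$ map, together with its Jacobian, uniformly on compact sets \cite[Theorem 4.1]{pinkus}. Smooth maps have the same density property, and $E_R$ is continuous under this convergence of $g$ and $h$. Hence $R_d$ is unchanged if $g$ and $h$ are both restricted to such networks of arbitrary finite hidden width. By Theorem \ref{thm:main}, two shallow networks joined by three latent units come arbitrarily close to the optimal value $L$, for all $n$ and $m$.

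\paragraph{Convergence of solutions.}
For regression, the two problems also select the same function. Let $\ell(y,x)=\frac12|y-\tau(x)|^2$ with $\tau\in L^2(\mu)$. Convexity of the nuclear norm and the parallelogram law give
\[
L\le E_L\Big(\frac{f+\tilde f}2\Big)\le\frac{E_L(f)+E_L(\tilde f)}2-\frac18\|f-\tilde f\|_{L^2(\mu)}^2 .
\]
So all minimizing sequences of $E_L$ converge in $L^2(\mu)$ to one function $f^*$. Take $\tilde f=g\circ h$ and let $f$ run through a minimizing sequence. If $d\ge\min\{n,m,3\}$, then \eqref{eq:easy} and Theorem \ref{thm:main} yield
\[
\|g\circ h-f^*\|_{L^2(\mu)}^2\le4\big(E_R(g,h)-R_d\big)
\]
for every pair of inner dimension $d$.

\section{Conclusion}

For non-linear maps, the inner dimension needed to trade a Jacobian nuclear norm for two Frobenius norms is $\min\{n,m,3\}$, in contrast with $\min\{n,m\}$ for matrices. In particular, every problem considered here has near-minimizers whose Jacobians have rank at most three everywhere. A low Jacobian rank at a near-minimizer therefore does not by itself reveal the dimension of the data.

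Our results concern optimal values with exact Jacobian penalties. The pairs we construct have steep, thin transition layers, and we make no claim that gradient descent finds them. We also do not analyze the finite-difference estimator of \cite{ss} at a fixed noise level. It would be interesting to know how quickly $L$ can be approached, for each $d$, under a bound on the Lipschitz constants of $g$ and $h$.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}(a) and (b)}\label{app:main}

We use the following terms.

A \emph{labeled graph} $\Gamma$ is a finite connected simple graph with a label $\lambda(v)\in\R^m$ at each vertex. An edge $vv'$ has weight $|\lambda(v)-\lambda(v')|$, and $\dist_\Gamma(v,v')$ is the least total weight of a path from $v$ to $v'$.

A \emph{drawing} of $\Gamma$ in $\R^d$ represents the vertices by distinct points and the edges by straight segments. Distinct edges may meet only at a common endpoint, and no edge may contain a vertex other than its endpoints. Paths have drawings in $\R$, and trees have drawings in $\R^2$. Every finite graph has a drawing in $\R^3$: place its vertices on the curve $(t,t^2,t^3)$, no four points of which are coplanar.

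Let $Q\subset\R^n$ be an open cube, and let $H_1,\dots,H_K$ be distinct hyperplanes that meet $Q$. The \emph{cells} are the components of $Q\setminus\bigcup_iH_i$. The \emph{faces} are the components of the sets $(Q\cap H_i)\setminus\bigcup_{j\ne i}H_j$. Each face $\Phi$ separates two cells $\Phi^-$ and $\Phi^+$.

A \emph{code} on $Q$ consists of such hyperplanes and a map $p$ from the cells to the vertices of a labeled graph. We regard $\lambda\circ p$ as a step function defined almost everywhere on $Q$. For a continuous $\rho\ge0$ on $\overline Q$, the cost of the code is
\[
V_\rho(p)=\sum_\Phi\dist_\Gamma\big(p(\Phi^-),p(\Phi^+)\big)\int_\Phi\rho\,d\mathcal H^{n-1}.
\]

\subsubsection{Approximating a smooth map by a code}

\begin{lemma}\label{lem:step}
Let $(g_0,h_0)$ be a pair of inner dimension $d_0$, let $f=g_0\circ h_0$, and let $Q$ be an open cube. There is $M<\infty$ with the following property. For every continuous $\rho\ge0$ on $\overline Q$ and every $\delta>0$, there is a code $p$ whose graph has a drawing in $\R^{d_0}$ and labels of norm at most $M$, such that
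\[
|\lambda\circ p-f|\le\delta\ \text{ a.e.\ on }Q,\qquad V_\rho(p)\le\int_Q\|Jf[x]\|_*\,\rho(x)\,dx+\delta .
\]
\end{lemma}

\paragraph{Proof.}
Constants $C$ may depend on $g_0,h_0,Q,\rho$, but not on the parameters $0<t\le r\le1/\sqrt n$. Divide $Q$ into congruent cubes $Q_a$ of side $r$ and center $z_a$. Let $w_{a,1},\dots,w_{a,n}$ be an orthonormal basis of right singular vectors of $Jf[z_a]$, so that
\begin{equation}\label{eq:svd}
\sum_{j=1}^n|Jf[z_a]w_{a,j}|=\|Jf[z_a]\|_* .
\end{equation}
For $x$ in the interior of $Q_a$, put
\[
\hat x=z_a+\sum_{j=1}^n t\left\lfloor\frac{\langle w_{a,j},x-z_a\rangle}t\right\rfloor w_{a,j}.
\]
Then $|\hat x-x|\le\sqrt n\,t\le1$. As our hyperplanes, we take those containing the walls between the cubes $Q_a$, and those of the form
\[
H_{a,j,i}=\{x:\langle w_{a,j},x-z_a\rangle=it\},\qquad i\in\mathbb Z,
\]
that meet $Q$. Repeated hyperplanes are listed once. The point $\hat x$ is constant on each cell, and we let $p$ take the value $h_0(\hat x)$ there.

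For each face $\Phi$, consider the segment $[p(\Phi^-),p(\Phi^+)]\subset\R^{d_0}$. The vertices of $\Gamma$ are the values of $p$ and the intersection points of non-parallel segments. Its edges are the pieces of the segments between consecutive vertices, with coinciding pieces counted once. This is a drawing in $\R^{d_0}$. The graph is connected, since any two cells are linked by a chain of faces.

Label each vertex by $\lambda(v)=g_0(v)$. All vertices lie in the convex hull of the image under $h_0$ of the closed $1$-neighborhood of $Q$. Let $M$ be the maximum of $|g_0|$ on this compact convex set. Since $\lambda(p(x))=f(\hat x)$, we have $|\lambda\circ p-f|\le Ct$.

Now fix a face $\Phi$. Let $\hat x^\pm$ be the rounded points on its two sides, and let $y^\pm=h_0(\hat x^\pm)$. Then $|\hat x^+-\hat x^-|\le2\sqrt n\,t$, so $|y^+-y^-|\le Ct$. The weight of the path along $[y^-,y^+]$ is at most the length of the curve that $g_0$ traces along this segment. Since $Jg_0$ is Lipschitz on the convex set above,
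\[
\dist_\Gamma(y^-,y^+)\le|g_0(y^+)-g_0(y^-)|+C|y^+-y^-|^2\le|f(\hat x^+)-f(\hat x^-)|+Ct^2 .
\]

This is at most $Ct$ for every face. The walls have total area at most $C/r$, so the faces in walls contribute at most $Ct/r$ to $V_\rho(p)$. Every other face lies inside one cube $Q_a$. For such a face, either $\hat x^+=\hat x^-$ and there is no contribution, or the face lies in some $H_{a,j,i}$ and $\hat x^+-\hat x^-=\pm tw_{a,j}$. In the latter case the distance is at most $t(|Jf[z_a]w_{a,j}|+Cr)$. Therefore
\[
V_\rho(p)\le\frac{Ct}r+\sum_{a,j}\big(|Jf[z_a]w_{a,j}|+Cr\big)\Big(\sup_{Q_a}\rho\Big)\ t\sum_{i\in\mathbb Z}\mathcal H^{n-1}(Q_a\cap H_{a,j,i}).
\]
The area of a section of $Q_a$ is a bounded, piecewise continuous function of its height. Hence the Riemann sum $t\sum_i\mathcal H^{n-1}(Q_a\cap H_{a,j,i})$ tends to $\vol(Q_a)$ as $t\to0$. By \eqref{eq:svd},
\[
\limsup_{t\to0}V_\rho(p)\le\sum_a\big(\|Jf[z_a]\|_*+Cr\big)\Big(\sup_{Q_a}\rho\Big)\vol(Q_a).
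\]
The right side tends to $\int_Q\|Jf\|_*\rho$ as $r\to0$. Choose $r$ small, and then $t$ small. $\blacksquare$

\subsubsection{Building the decoder}

\begin{lemma}\label{lem:decoder}
Let $\Gamma$ be a labeled graph drawn in $\R^d$, with labels of norm at most $M$. There is a smooth, compactly supported $G:\R^d\to\R^m$ with $|G|\le M$ such that:
\begin{enumerate}
\item[(i)] $G=\lambda(v)$ near each vertex $v$.
\item[(ii)] For all vertices $v,v'$ and every $\delta>0$, there is a smooth curve $\gamma:\R\to\R^d$, equal to $v$ near $-\infty$ and to $v'$ near $+\infty$, with
\[
\frac12\int_\R\big(|\gamma'(t)|^2+\|JG[\gamma(t)]\|_F^2\big)\,dt\le\dist_\Gamma(v,v')+\delta .
\]
\end{enumerate}
\end{lemma}

\paragraph{Proof.}
Choose $r>0$ so that the closures of the open balls $B(v,2r)$ are disjoint, and each meets only the edges incident to $v$. Let $e=[v,v']$ be an edge, with Euclidean length $l_e>4r$ and direction $a_e=(v'-v)/l_e$. Choose a smooth non-decreasing $\theta_e:\R\to[0,1]$ that is $0$ on $(-\infty,2r]$ and $1$ on $[l_e-2r,\infty)$. Put
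\[
G_e(y)=\lambda(v)+\theta_e(\langle a_e,y-v\rangle)\big(\lambda(v')-\lambda(v)\big).
\]
Then $|G_e|\le M$, and $G_e$ equals $\lambda(v)$ on $B(v,2r)$ and $\lambda(v')$ on $B(v',2r)$.

The compact sets $e\setminus(B(v,r)\cup B(v',r))$ are pairwise disjoint. Give them disjoint open neighborhoods $N_e$, such that $N_e$ misses $B(v'',2r)$ whenever the vertex $v''$ is not an endpoint of $e$. The value $\lambda(v)$ on $B(v,2r)$ and the map $G_e$ on $N_e$ agree on all overlaps. They thus define a smooth map on a neighborhood of the drawing. Multiply it by a $[0,1]$-valued cutoff that is compactly supported in this neighborhood and equals $1$ near the drawing. The resulting map $G$ satisfies (i) and agrees with $G_e$ near each edge $e$.

Along $e$ the Jacobian has rank at most one, and
\[
\omega(s):=\|JG[v+sa_e]\|_F=\theta_e'(s)\,|\lambda(v')-\lambda(v)|,\qquad\int_0^{l_e}\omega(s)\,ds=|\lambda(v')-\lambda(v)| .
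\]
For $\beta>0$, traverse $e$ with speed $s'=(\omega(s)^2+\beta^2)^{1/2}$. This takes finite time, and
\[
\frac12\int\big(s'^2+\omega(s)^2\big)\,dt\le\int s'^2\,dt=\int_0^{l_e}(\omega^2+\beta^2)^{1/2}\,ds\le|\lambda(v')-\lambda(v)|+\beta l_e .
\]

For two arbitrary vertices, concatenate these motions or their reversals along a path of least weight, and extend by constants. The constant parts cost nothing, by (i). For small $\beta$ we obtain a Lipschitz curve satisfying the bound in (ii) with $\delta/2$. Mollifying it does not increase $\int|\gamma'|^2$. The mollified curves converge uniformly and stay at the end vertices outside a fixed interval, so $\int\|JG[\gamma]\|_F^2$ converges. A sufficiently fine mollification satisfies (ii). $\blacksquare$

\subsubsection{Building the encoder}

\begin{lemma}\label{lem:encoder}
Let $p$ be a code on $Q$ whose graph has a drawing in $\R^d$ and labels of norm at most $M$. Let $\rho\ge0$ be continuous on $\overline Q$, and let $\delta>0$. There is a pair of inner dimension $d$ with $|g|\le M$ such that
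\[
\vol\{x\in Q:g(h(x))\ne\lambda(p(x))\}\le\delta,\qquad\int_QP(x;g,h)\,\rho(x)\,dx\le V_\rho(p)+\delta .
\]
\end{lemma}

\paragraph{Proof.}
Identify the vertices with their positions in the drawing. Let $s_i$ be a signed distance to $H_i$. By convexity of $Q$, a cell $Z$ is determined by the signs $\sigma_j(Z)$ of the functions $s_j$ on it. Likewise, a face $\Phi\subset H_i$ is determined by $i$ and its signs $\sigma_j(\Phi)$ for $j\ne i$. We name its adjacent cells so that $\sigma_i(\Phi^\pm)=\pm$.

Take $G$ from Lemma \ref{lem:decoder}. For each face, take a curve $\gamma_\Phi$ from $p(\Phi^-)$ to $p(\Phi^+)$ as in (ii), with a tolerance $\delta'$. Choose $T>0$ such that all these curves are constant on $(-\infty,-T]$ and on $[T,\infty)$. Let $\chi_+$ be smooth, equal to $0$ on $(-\infty,-T]$ and to $1$ on $[T,\infty)$, and let $\chi_-=1-\chi_+$. The function
\[
b_\Phi(t)=\gamma_\Phi(t)-\chi_-(t)\,p(\Phi^-)-\chi_+(t)\,p(\Phi^+)
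\]
vanishes for $|t|\ge T$. Define $U:\R^K\to\R^d$ by
\[
U(t_1,\dots,t_K)=\sum_Zp(Z)\prod_j\chi_{\sigma_j(Z)}(t_j)+\sum_i\sum_{\Phi\subset H_i}b_\Phi(t_i)\prod_{j\ne i}\chi_{\sigma_j(\Phi)}(t_j).
\]
This map is smooth and has a bounded Jacobian. Put
\[
u_\epsilon(x)=U\big(s_1(x)/\epsilon,\dots,s_K(x)/\epsilon\big),\qquad h_\epsilon=\sqrt\epsilon\,u_\epsilon,\qquad g_\epsilon(y)=G(y/\sqrt\epsilon).
\]
By \eqref{eq:mm}, $P(x;g_\epsilon,h_\epsilon)\le C/\epsilon$ everywhere, with $C$ independent of $\epsilon$. Let $S_i=\{x\in Q:|s_i(x)|\le T\epsilon\}$. We split $Q$ into three parts.

\emph{Away from the layers.} If $x$ lies in no $S_i$, then $u_\epsilon=p(Z)$ near $x$, where $Z$ is the cell of $x$. By (i), the penalty at $x$ is zero and $g_\epsilon(h_\epsilon(x))=\lambda(p(x))$. The remaining set $\bigcup_iS_i$ has volume $O(\epsilon)$.

\emph{Junctions.} Consider the points that lie in some $S_i$ and within distance $2T\epsilon$ of either $\partial Q$ or a hyperplane $H_j$ with $j\ne i$. Since $H_i$ meets the open cube, it contains no facet of $Q$. So each such point is within $2T\epsilon$ of two distinct hyperplanes from a fixed finite list. These points have total volume $O(\epsilon^2)$ and contribute $O(\epsilon)$ to the integral.

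\emph{Single layers.} Any remaining point $x$ lies in exactly one $S_i$. Its orthogonal projection onto $H_i$ lies in $Q$ and has the same sign of $s_j$ as $x$ for all $j\ne i$. The projection therefore lies in a face $\Phi$, and the formula for $U$ gives $u_\epsilon=\gamma_\Phi(s_i/\epsilon)$ near $x$. Hence
\[
P(x;g_\epsilon,h_\epsilon)=\frac1{2\epsilon}\big(|\gamma_\Phi'(t)|^2+\|JG[\gamma_\Phi(t)]\|_F^2\big),\qquad t=s_i(x)/\epsilon .
\]
Integrate along the normals to $\Phi$ and use the uniform continuity of $\rho$. Adding the three parts gives
\[
\limsup_{\epsilon\to0}\int_QP(x;g_\epsilon,h_\epsilon)\,\rho\,dx\le\sum_\Phi\Big(\dist_\Gamma\big(p(\Phi^-),p(\Phi^+)\big)+\delta'\Big)\int_\Phi\rho\,d\mathcal H^{n-1}.
\]
Choose $\delta'$ small, and then $\epsilon$ small. $\blacksquare$

\subsubsection{Passing to an arbitrary data distribution}

Let $f=g_0\circ h_0$ for a pair of inner dimension $d_0$, and let $d\in\{d_0,3\}$. We claim that
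\begin{equation}\label{eq:claim}
R_d\le E_L(f).
\end{equation}

Fix an open cube $Q$ containing the closed $1$-neighborhood of $\Omega$, and take $M$ from Lemma \ref{lem:step}. Let $N\ge1$ be an integer and let $x\sim\mu$. Let $\xi$ be independent of $x$, with a smooth density supported in a ball about $0$ of radius at most $1$. Choose the radius so small that
\[
\E\|Jf[x+\xi]\|_*+N\,\E|f(x+\xi)-f(x)|\le\E\|Jf[x]\|_*+\frac1{2N}.
\]

The variable $x+\xi$ has a smooth density $\rho$ supported in $Q$. The graph that Lemma \ref{lem:step} provides for this $\rho$ has a drawing in $\R^{d_0}$ and, like every finite graph, a drawing in $\R^3$. The cost $V_\rho(p)$ does not depend on the drawing. Applying Lemmas \ref{lem:step} and \ref{lem:encoder} with a small enough $\delta$, we obtain a pair $(g,h)$ of inner dimension $d$ with $|g|\le M$ and
\[
\E\big[P(x+\xi;g,h)+N|g(h(x+\xi))-f(x+\xi)|\big]\le\E\|Jf[x+\xi]\|_*+\frac1{2N}.
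\]
Combine these two bounds using the triangle inequality. By Fubini's theorem, there is a value $\xi_0$ for which $g_N=g$ and $h_N=h(\cdot+\xi_0)$ satisfy
\[
\E_{x\sim\mu}\big[P(x;g_N,h_N)+N|g_N(h_N(x))-f(x)|\big]\le\E_{x\sim\mu}\|Jf[x]\|_*+\frac1N .
\]

Both terms on the left are non-negative. Thus $\limsup_N\E P(x;g_N,h_N)\le\E\|Jf[x]\|_*$, and $g_N\circ h_N\to f$ in $L^1(\mu)$. Along a subsequence the convergence holds $\mu$-almost everywhere. Since $|g_N|\le M$, dominated convergence gives $\E\,\ell(g_N(h_N(x)),x)\to\E\,\ell(f(x),x)$ along this subsequence. This proves \eqref{eq:claim}.

Taking $d=d_0$ gives $R_d\le L_d$, and hence part (a). Every smooth $f$ factors as $f\circ\mathrm{id}$ and as $\mathrm{id}\circ f$. So \eqref{eq:claim} also gives $R_n=R_m=R_3=L$. Since $R_d$ is non-increasing in $d$ and at least $L$, part (b) follows. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:rates}}\label{app:rates}

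By Theorem \ref{thm:main}(a), it suffices to estimate $L$, $L_1$ and $L_2$. Positive constants $c,C$ depend only on $n,m,\mu,\tau$, and $\eta$ is small.

\subsubsection{Upper bounds}

The choice $f=\tau$ gives $L\le C\eta$. For $L_1$ and $L_2$, we first construct codes that approximate the identity of $Q=(0,1)^k$. The cells are the $N^k$ cubes of side $1/N$, each labeled by its center, and $\rho=1$.

\paragraph{A path for $d=1$.}
List the cells so that consecutive ones share a face and the $N$ layers in the last coordinate appear one after another. Such a list exists by induction on $k$, reversing the order in alternate layers. Let $\Gamma$ be the corresponding path, whose edges have weight $1/N$. Cells that share a face are fewer than $2N^{k-1}$ places apart. The faces have total area less than $kN$, so $V_1(p)\le2kN^{k-1}$.

\paragraph{A tree for $d=2$.}
Let $N\ge2$ be a power of two. Let $\Gamma$ be the tree of dyadic cubes of side at least $1/N$, each labeled by its center and joined to its parent. The edge above a cube of side $2^{-l}$ has weight $\sqrt k\,2^{-l-1}$. Suppose that a face lies in a hyperplane $\{x_i=a2^{-j}\}$ with $a$ odd. Its two cells lie in a common dyadic cube of side $2^{-j+1}$, so their distance in $\Gamma$ is at most $2\sqrt k\,2^{-j}$. For each $1\le j\le\log_2N$ there are $k2^{j-1}$ such hyperplanes, each of area $1$ in $Q$. Hence $V_1(p)\le k^{3/2}\log_2N$.

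\paragraph{From the identity to $\tau$.}
Put $A_1(N)=N^{k-1}$ and $A_2(N)=\log_2N$. By Lemma \ref{lem:encoder} and \eqref{eq:easy}, for $d=1,2$ there is a smooth $\Psi:\R^k\to\R^k$ that factors smoothly through $\R^d$, with $|\Psi|\le C$ and
\[
\int_Q\big(|\Psi(x)-x|^2+\eta\|J\Psi[x]\|_*\big)\,dx\le C\big(N^{-2}+\eta A_d(N)\big).
\]
After an affine rescaling, the same holds on any fixed cube $Q$.

Let $\nu=\mu$ if $k=n$. Otherwise $k=m$, and we let $\nu$ be the image of $\mu$ under $\tau$. Choose $Q\supset\operatorname{supp}\nu+[0,1]^k$. If $x\sim\nu$ and $\xi$ is independent and uniform on $[0,1]^k$, then $x+\xi$ has density at most $1$. So for some value of $\xi$, the map $\tilde\Psi(x)=\Psi(x+\xi)-\xi$ satisfies the same bound with $d\nu$ in place of $dx$.

Take $f=\tau\circ\tilde\Psi$ in the first case and $f=\tilde\Psi\circ\tau$ in the second. The map $\tau$ is Lipschitz on bounded sets, and multiplying by a matrix $B$ on either side multiplies the nuclear norm by at most $\|B\|_{\op}$. Therefore
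\[
L_d\le E_L(f)\le C\big(N^{-2}+\eta A_d(N)\big).
\]
The choices $N\asymp\eta^{-1/(k+1)}$ for $d=1$ and $N\asymp\eta^{-1/2}$ for $d=2$ give the upper bounds.

\subsubsection{Lower bounds}

\paragraph{Reduction to a cube.}
Let $I=[0,1]^n$, and let $\pi:\R^n\to\R^k$ be the projection onto the first $k$ coordinates. Near the point in the hypothesis, $k$ components of $\tau$ can be completed to a coordinate system, by the inverse function theorem. Rescale a small cube in these coordinates. This gives an affine map $\Pi:\R^m\to\R^k$ and a diffeomorphism $\psi$ from a neighborhood of $I$ onto an open set, such that $\Pi\circ\tau\circ\psi=\pi$ and $\mu\ge c\vol$ on $\psi(I)$.

For a smooth $f$, put
\[
F=\Pi\circ f\circ\psi,\qquad q(x)=|F(x)-\pi x|,\qquad D=\int_Iq\,dx,\qquad W=\int_I\|JF\|_{\op}\,dx .
\]
A change of variables and Cauchy--Schwarz give
\begin{equation}\label{eq:reduce}
E_L(f)\ge c\,(D^2+\eta W).
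\end{equation}
If $f$ factors smoothly through $\R^d$, then so does $F$.

\paragraph{No bottleneck.}
Let $\bar F$ be the mean of $F$ over $I$. The $L^1$ Poincar\'e inequality gives
\[
\tfrac14\le\int_I|\pi x-\bar F|\,dx\le D+\int_I|F-\bar F|\,dx\le D+CW .
\]
So $D\ge1/8$ or $W\ge c$, and \eqref{eq:reduce} gives $L\ge c\eta$. This also settles $L_1$ when $k=1$.

\paragraph{One latent dimension, $k\ge2$.}
Write $F=g\circ h$ with $h$ scalar, and put $\varphi(x)=\int_0^{h(x)}|g'(s)|\,ds$. Then $\varphi$ is $C^1$, and
\[
|\nabla\varphi|=\|JF\|_{\op},\qquad|F(x)-F(x')|\le|\varphi(x)-\varphi(x')| .
\]
By the Poincar\'e and Markov inequalities, there is a set $Y\subset I$ of volume at least $1/2$ on which $\varphi$ takes values in an interval of length $C(1+W)$. Thus, for $0<r\le1$, the set $F(Y)$ is covered by at most $C(1+W)/r$ sets of diameter at most $r$.

If $x\in Y$ and $q(x)\le r$, then $\pi x$ is within distance $r$ of one of these sets. Consequently
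\[
\vol\{x\in Y:q(x)\le r\}\le C_1(1+W)\,r^{k-1}
\]
for a constant $C_1\ge1$. Choose $r$ so that the right side equals $1/4$. Then $q>r$ on a set of volume at least $1/4$, and
\[
D\ge r/4\ge c\,(1+W)^{-1/(k-1)} .
\]
If $W\le\eta^{-(k-1)/(k+1)}$, this gives $D^2\ge c\,\eta^{2/(k+1)}$. Otherwise $\eta W\ge\eta^{2/(k+1)}$. By \eqref{eq:reduce}, $L_1\ge c\,\eta^{2/(k+1)}$.

\paragraph{Two latent dimensions, $k\ge3$.}
We use the van Kampen--Flores theorem \cite[Chapter 5]{matousek} in the following form: \emph{for every continuous map from the complete graph $K_5$ to $\R^2$, there are two edges without a common vertex whose images intersect.}

Let $\mathcal K\subset I$ be the drawing of $K_5$ with vertices $(a,a^2,a^3,0,\dots,0)$, where $a\in\{0,\frac14,\frac12,\frac34,1\}$. It contains the origin. Let $\Lambda$ be its total length, and let $2\kappa>0$ be the least distance between two edges without a common vertex. Since $k\ge3$, the map $\pi$ preserves distances on every translated and rescaled copy $z+s\mathcal K$.

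Write $F=g\circ h$ with $h$ taking values in $\R^2$. Fix an integer $j\ge1$, and put $s=2^{-j}$ and $t=\kappa s$. For $z\in[0,\frac12]^n$, the copy $z+s\mathcal K$ lies in $I$. The theorem gives two points $x,x'$ on it with $h(x)=h(x')$ and $|\pi x-\pi x'|\ge2t$. Since $F(x)=F(x')$, we get $q(x)+q(x')\ge2t$. So every such copy contains a point where $q\ge t$.

Suppose that
\begin{equation}\label{eq:scale}
t=\kappa2^{-j}\ge2^{n+2}D .
\end{equation}
Markov's inequality gives $\vol\{q>t/2\}\le2^{-n-1}$. Hence the points $z\in[0,\frac12]^n$ with $q(z)\le t/2$ have volume at least $2^{-n-1}$. For each such $z$, follow a simple path in $z+s\mathcal K$ from $z$ to a point where $q\ge t$. It contains an arc along which $q$ passes from $t/2$ to $t$ and whose interior lies in
\[
Y_j=\{x\in I:\kappa2^{-j-1}<q(x)<\kappa2^{-j}\}.
\]
The function $q$ is Lipschitz, and its derivative with respect to arc length is at most $1+\|JF\|_{\op}$ almost everywhere. Therefore
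\[
\frac t2\le\int_{s\mathcal K}\mathbf 1_{Y_j}(z+y)\big(1+\|JF[z+y]\|_{\op}\big)\,d\mathcal H^1(y).
\]
Integrating over these $z$ and exchanging the integrals, we obtain
\[
2^{-n-2}\,t\le s\Lambda\int_{Y_j}\big(1+\|JF\|_{\op}\big)\,dx .
\]
Since $t=\kappa s$, the last integral is at least $2^{-n-2}\kappa/\Lambda$, whatever the value of $j$. The sets $Y_j$ are disjoint. So $1+W$ is at least $2^{-n-2}\kappa/\Lambda$ times the number of $j\ge1$ that satisfy \eqref{eq:scale}.

If $D\le\eta^{1/3}$, this number is at least $\frac13\log_2(1/\eta)-C$, and so $W\ge c\log(1/\eta)$ for small $\eta$. If $D>\eta^{1/3}$, then $D^2\ge\eta\log(1/\eta)$ for small $\eta$. In both cases \eqref{eq:reduce} gives $E_L(f)\ge c\,\eta\log(1/\eta)$, which is the required bound on $L_2$. $\blacksquare$

\subsection{Proof of Proposition \ref{prop:exact}}\label{app:exact}

We use the Nash--Kuiper theorem \cite{nash,kuiper}: \emph{if a closed Riemannian $n$-manifold has a smooth embedding in $\R^{n+1}$ that strictly shortens all non-zero tangent vectors, then it has a $C^1$ isometric embedding in $\R^{n+1}$.}

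Let $B$ be an open ball containing $\Omega$, and let $0<\beta<1$. The matrices
\[
S(x)=\big(Jf[x]^\top Jf[x]+\beta^2\,\mathrm{Id}\big)^{1/2}
\]
define a smooth Riemannian metric on $\R^n$. Identify $\R^n$ with the sphere $S^n$ minus a point, and choose a metric on $S^n$ that agrees with $S(x)$ on $\overline B$. The embedding as a sufficiently small round sphere is strictly short, so the theorem applies. Smooth maps are dense in $C^1(S^n,\R^{n+1})$, and embeddings form an open set. There is therefore a smooth embedding whose restriction $h$ to $\R^n$ satisfies
\[
(1-\beta)S(x)\preceq Jh[x]^\top Jh[x]\preceq(1+\beta)S(x)\qquad(x\in B).
\]

Let $\mathbf n(x)$ be a smooth unit normal field. On a thin tubular neighborhood of $h(B)$, define $g(h(x)+s\,\mathbf n(x))=f(x)$. Extend $g$ to $\R^{n+1}$ using a cutoff that equals $1$ near $h(\Omega)$. Then $g\circ h=f$ near $\Omega$.

For $x\in\Omega$, the matrix $Jg[h(x)]$ annihilates $\mathbf n(x)$, so it equals $Jf\,(Jh^\top Jh)^{-1}Jh^\top$. Let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of $(Jf^\top Jf)^{1/2}$. Then
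\begin{align*}
\|Jg[h(x)]\|_F^2&=\operatorname{tr}\big(Jf\,(Jh^\top Jh)^{-1}Jf^\top\big)\le\frac1{1-\beta}\sum_i\frac{\sigma_i^2}{(\sigma_i^2+\beta^2)^{1/2}}\le\frac{\|Jf[x]\|_*}{1-\beta},\\
\|Jh[x]\|_F^2&\le(1+\beta)\operatorname{tr}S(x)\le(1+\beta)\big(\|Jf[x]\|_*+n\beta\big).
\end{align*}
Since $\|Jf\|_*$ is bounded on $\Omega$, a small enough $\beta$ gives the claim. $\blacksquare$

\end{document}
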